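# Probabilistic Rules Beyond the Current State: Undecidability and Tight Bounds in Fuzzy Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozhemiachenko and Sedlár proposed universal and existential probabilistic rules as tractable fragments of their fuzzy modal logic of probabilities, actions, and knowledge. They evaluate rules at a single state. We determine what happens when the rules must keep holding after actions are performed. If they must hold at every state, satisfiability is undecidable, already for rules common to both fragments, and also over finite models. It becomes decidable if events contain no modalities or if all actions are always executable. If the rules must hold for $h$ steps, with $h$ in unary, satisfiability is EXPTIME-complete for universal rules and NEXPTIME-complete for existential rules. At a single state, both fragments are NP-complete, so the polynomial bounds stated for them fail unless P = NP.

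## 1 Introduction

A rule in a specification is usually meant to persist. If we require that doing $b$ can make success at least as likely as doing $a$ can, we expect this to remain true after the agent has acted. In this paper, we study the cost of such persistence for two simple classes of probabilistic rules.

**Fuzzy Probabilistic Logics.** Fagin et al. (1990) and Fagin and Halpern (1994) reason about probabilities by means of linear inequalities. Hájek et al. (1995) instead treat the probability of an event as a truth degree in Łukasiewicz logic. Their language has an inner layer of events and an outer layer of statements about probabilities. Corsi et al. (2023) put epistemic modalities on both layers. The logic $\mathsf{EA^{Pr}}$ of Kozhemiachenko and Sedlár (2026), henceforth K&S, adds action modalities.

**Probabilistic Rules.** Building on the simple clauses of Bofill et al. (2019), K&S define two Horn-like fragments: *universal probabilistic rules* ($\mathsf{UPR}$) and *existential positive probabilistic rules* ($\mathsf{EPR}^+$). The rules contain no products, no thresholds, and no Boolean connectives inside events. Theorems 4 and 5 of K&S state that their satisfiability at one state is decidable in polynomial time.

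K&S set global satisfiability aside because it is undecidable for the Łukasiewicz description logic $\mathcal{EL}_\bot$. This does not settle the question for the rules. As we will see, rules over non-modal events need only three truth values.

**Contributions.** We obtain the following classification over arbitrary probabilistic models.

| The rules hold | $\mathsf{UPR}$ | $\mathsf{EPR}^+$ |
|---|---|---|
| at one state | NP-complete | NP-complete |
| for $h$ steps ($h$ in unary) | EXPTIME-complete | NEXPTIME-complete |
| at all states | undecidable | undecidable |

The second row excludes polynomial algorithms unconditionally. The first row contradicts the two theorems of K&S unless P = NP. Example 1 identifies the step of their argument that fails.

The undecidability proof uses one agent, two deterministic and always executable actions on the outer layer, and one further action that occurs only inside events. If this last action is also required to be always executable, the problem becomes decidable.

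There are two main constructions. First, we show that rules over modal events define every rational polytope. Second, we simulate machines by iterating a *monotone concave* map. Monotonicity matters because the modal rules that we use, which belong to both fragments, pass only upper bounds from one state to another.

**Plan of the Paper.** Section 2 defines the rules, and Section 3 studies their expressivity. Section 4 treats global satisfiability, and Section 5 treats bounded horizons. Related work and open questions are discussed in Sections 6 and 7. All upper bounds are proved in the appendix.

## 2 Language and Semantics

We recall the part of $\mathsf{EA^{Pr}}$ that we need.

**Definition 1 (Models).** A *frame* is a non-empty set $W$ with an equivalence relation $\mathsf E_A$ for every agent $A$ and a binary relation $\mathsf R_a$ for every action $a$. An *event model* adds a classical valuation. *Events* are classical modal formulas, with $\mathsf K_A$ interpreted by $\mathsf E_A$ and $[a]$ by $\mathsf R_a$. A *probabilistic model* further has, for every state $w$ and agent $A$, a finitely additive probability measure $\mu_{w,A}$ under which the truth sets of all events are measurable.

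Outer formulas take values in $[0,1]$. The value of $\mathsf{Pr}_A(\alpha)$ at $w$ is the $\mu_{w,A}$-measure of the truth set of $\alpha$. The constant $\overline 0$ has value $0$, and
$$\neg x=1-x,\quad x\oplus y=\min(1,x+y),\quad x\odot y=\max(0,x+y-1),\quad x\to y=\neg x\oplus y.$$
The boxes $[a]$ and $\mathsf K_A$ take infima over accessible states. The diamonds $\langle a\rangle$ and $\widehat{\mathsf K}_A$ take suprema. Here, $\inf\varnothing=1$ and $\sup\varnothing=0$. A formula *holds* at a state if it has value $1$ there.

**Convention 1.** For a word $u$ of actions and agents, $\mathsf R_u$ is the composition of the corresponding relations. On both layers, $[u]$ and $\langle u\rangle$ denote the corresponding sequences of boxes and diamonds. E.g., $\langle Aa\rangle p$ is $\widehat{\mathsf K}_A\langle a\rangle p$. The lower bounds use one agent $A$, and we write $\mathsf{Pr}$ for $\mathsf{Pr}_A$.

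**Definition 2 (Rules, after K&S).** A *propositional literal* is $\mathsf{Pr}_A(\lambda)$ or $\neg\mathsf{Pr}_A(\lambda)$, where $\lambda$ is $\langle u\rangle p$ or $[u]p$ for a variable $p$ and a possibly empty word $u$. If $\psi$ is a propositional literal, then $\langle v\rangle\psi$ is a *$\blacklozenge$-literal* and $[v]\psi$ is a *$\blacksquare$-literal*. These are *proper* if $v$ is non-empty.

- A $\mathsf{UPR}$ is either $\bigodot_i\eta_i\to\eta$ with proper $\blacksquare$-literals, or $\bigodot_i\eta_i\to\overline0$ with arbitrary $\blacksquare$-literals.
- An $\mathsf{EPR}^+$ is either a literal, or $\bigodot_i\zeta_i\to\overline0$ with each $\zeta_i$ a propositional literal or a $\neg$-free $\blacklozenge$-literal, or $\bigodot_i\zeta_i\to\zeta$ with proper $\neg$-free $\blacklozenge$-literals.

Every rule is equivalent to a *clause*, i.e., an $\oplus$-sum of literals. A clause holds iff the values of its literals add up to at least $1$. A *theory* is a finite set of rules or clauses.

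**Definition 3 (Core rules).** A *core rule* is a clause of propositional literals, or a formula
$$\langle u\rangle\mathsf{Pr}(p)\qquad\text{or}\qquad\langle u\rangle\mathsf{Pr}(p)\to\langle v\rangle\mathsf{Pr}(q),$$
where $p,q$ are variables and $u,v$ are non-empty words of actions.

Each core rule can be written both as a $\mathsf{UPR}$ and as an $\mathsf{EPR}^+$. In particular, the implication above is equivalent to $[v]\neg\mathsf{Pr}(q)\to[u]\neg\mathsf{Pr}(p)$.

**Definition 4 (Satisfiability).** A theory is *$h$-satisfiable* if, in some probabilistic model, it holds at all states reachable from some state $w$ by at most $h$ actions. It is *globally satisfiable* if it holds at all states of some probabilistic model.

Thus, $0$-satisfiability is the problem considered by K&S.

## 3 Expressivity

Rules cannot mention the conjunction of two events. We show that they can nevertheless force two events to be disjoint.

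Let $G$ be a graph on $\{1,\dots,m\}$ with $m\ge2$. Fix an action $e$ and a variable $t$, and put
$$u=(Ae)^m,\qquad u_i=e^{i-1}Ae^{m-i+1},\qquad D_i=\langle u_i\rangle t.$$
As $\mathsf E_A$ is reflexive, $\mathsf R_{u_i}\subseteq\mathsf R_u$. The core theory $\Theta_G$ contains $\mathsf{Pr}(\langle u\rangle t)$. For every edge $\{i,j\}$ with $i<j$, it also contains three clauses with a fresh variable $s=s_{ij}$:
$$\mathsf{Pr}([u_i]s),\qquad\neg\mathsf{Pr}(\langle u_j\rangle s),\qquad\neg\mathsf{Pr}(\langle u\rangle s)\oplus\mathsf{Pr}([u]s).$$

**Lemma 1.**

1. *If $\Theta_G$ holds at $w$, then $D_i\wedge D_j$ is $\mu_{w,A}$-null for every edge $\{i,j\}$.*
2. *For every independent set $I$ of $G$, there is a finite rooted event model such that $t$ is true everywhere, $D_i$ is true at the root iff $i\in I$, and the point mass at the root satisfies $\Theta_G$.*

*Proof.* For Item 1, note that almost every state has an $\mathsf R_u$-successor. Hence $[u]s$ implies $\langle u\rangle s$ almost everywhere. By the third clause, the set of states where $\langle u\rangle s$ is true and $[u]s$ is false is then null. By the first two clauses, almost every state satisfying $D_i\wedge D_j$ has an $\mathsf R_{u_i}$-successor where $s$ is true and an $\mathsf R_{u_j}$-successor where $s$ is false. Every such state belongs to that null set.

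For Item 2, attach to a root otherwise disjoint paths that spell $u$ and the words $u_i$ with $i\in I$. Let $\mathsf E_A$ be the equivalence relation generated by the $A$-edges, and make $t$ true everywhere. Then $\langle u\rangle t$ is true at the root.

A walk of type $u_k$ from the root makes $m$ $e$-steps, so it traverses one whole attached path. Its only $A$-step comes after $k-1$ $e$-steps. The path for $u$ requires $m\ge2$ $A$-steps, and the path for $u_i$ requires one after $i-1$ $e$-steps. Hence $D_k$ is true at the root iff $k\in I$.

Finally, make $s_{ij}$ true everywhere if $i\in I$, and false everywhere otherwise. Then $\langle u\rangle s_{ij}$ and $[u]s_{ij}$ agree at the root. The event $[u_i]s_{ij}$ is true there, vacuously so if $i\notin I$. The event $\langle u_j\rangle s_{ij}$ is false there, because $i$ and $j$ are not both in $I$. ∎

**Example 1.** Let $G$ be a triangle. Add to $\Theta_G$ the three clauses $\mathsf{Pr}(D_i)\oplus\mathsf{Pr}(D_j)$ with $i<j$. They imply $\sum_i\mathsf{Pr}(D_i)\ge\frac32$, whereas Lemma 1 bounds this sum by $1$. So the theory is unsatisfiable.

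On the other hand, by Item 2, the unit clauses allow each atom of the remaining clauses to have value $0$, and also to have value $1$. The theory is therefore *irreducible* in the sense of K&S. This refutes the claim that irreducible theories are satisfiable, on which both of their polynomial algorithms rest.

Disjointness yields addition, and addition yields all linear constraints. Below, a polytope is given by non-strict linear inequalities whose rational coefficients are written in binary.

**Theorem 1.** *Given a finite set $X$ of variables and a polytope $P\subseteq[0,1]^X$, one can compute in polynomial time a set $\Theta_P$ of clauses of propositional literals, using only the agent $A$ and the action $e$, with the following properties.*

1. *Wherever $\Theta_P$ holds, the vector $(\mathsf{Pr}(x))_{x\in X}$ belongs to $P$.*
2. *There is a finite event model $\mathfrak E$, with $t$ true everywhere, such that every point of $P$ is obtained from a measure on $\mathfrak E$ that satisfies $\Theta_P$.*

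*Proof.* We first represent $P$ as a projection of the solution set, over $[0,1]$, of equations of the forms $x=1$ and $x+y=z$. The equation $o+o=o$ defines $0$. Using a variable equal to $1$, write each inequality as $\sum a_ix_i\le\sum b_ix_i$ with non-negative integer coefficients. Take the least $k$ with $2^k\ge\sum(a_i+b_i)$.

Equations $y+y=x$ provide variables for $x_i/2,\dots,x_i/2^k$. Adding these according to the binary digits of the coefficients, we obtain both sides of the inequality divided by $2^k$. All partial sums lie in $[0,1]$. One more equation, with a slack variable, expresses the inequality.

Let $G$ consist of disjoint triangles, one for each equation $x+y=z$. The theory $\Theta_P$ contains $\Theta_G$, and $\mathsf{Pr}(x)$ for each equation $x=1$. For an equation $x+y=z$ with triangle $\{i,j,l\}$, it contains
$$\mathsf{Pr}(D_i)\leftrightarrow\mathsf{Pr}(x),\qquad\mathsf{Pr}(D_j)\leftrightarrow\mathsf{Pr}(y),\qquad\mathsf{Pr}(D_l)\leftrightarrow\neg\mathsf{Pr}(z),$$
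$$\mathsf{Pr}(D_i)\oplus\mathsf{Pr}(D_j)\oplus\mathsf{Pr}(D_l).$$
Each equivalence stands for two clauses. By Lemma 1 and the last clause, the probabilities of $D_i,D_j,D_l$ add up to exactly $1$. This proves Item 1.

For Item 2, let $\mathfrak E$ be a disjoint union of models from Lemma 1, with one copy for each independent set and each truth assignment to the variables of the equations. Given a solution of the equations, choose a root at random as follows. In every triangle, select one vertex, with probabilities $x$, $y$, and $1-z$. Make every variable true with probability equal to its value. All choices are independent. The resulting measure satisfies $\Theta_G$, since it is a mixture of point masses that do. It satisfies the other clauses by construction. ∎

**Remark 1.** Let $O$ be a frame for some actions other than $e$, with a point of $P$ assigned to each state. It gives rise to a probabilistic model on $O\times\mathfrak E$. The actions of $O$ move only the first coordinate, while $e$ and $A$ move only the second. The valuation is read from the second coordinate. The measure at $(o,s)$ is the one given by Theorem 1 for the point at $o$, placed on $\{o\}\times\mathfrak E$.

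In this model, $\Theta_P$ and $\mathsf{Pr}(t)$ hold everywhere. Formulas built from the atoms $\mathsf{Pr}(x)$, $x\in X\cup\{t\}$, and the actions of $O$ can be evaluated directly in $O$. The model is finite if $O$ is. When constructing models, we will therefore describe only $O$.

## 4 Undecidability of Global Satisfiability

We use machines that consume exactly one symbol at every step.

**Definition 5 (Queue machines).** A *queue machine* has an alphabet $\Sigma=\{1,\dots,m\}$, a finite set $L$ of control states containing $\mathsf{stop}$, a transition function $\delta:L\times\Sigma\to L\times(\Sigma\cup\Sigma^2)$, and an initial configuration $\kappa_0$. A *configuration* is a pair in $L\times\Sigma^+$. If $\delta(\ell,s)=(\ell',\nu)$, the successor of $\kappa=(\ell,s\omega)$ is $\kappa^+=(\ell',\omega\nu)$. A configuration is *safe* if its control state is not $\mathsf{stop}$. A *nondeterministic* machine has two transition functions $\delta^0,\delta^1$ and chooses one at each step.

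These are the clockwise Turing machines of Neary and Woods (2009). They simulate single-tape Turing machines with quadratic overhead: the tape is stored cyclically, and a left move takes one rotation. The same simulation works with binary nondeterministic choices. Let rejection lead to $\mathsf{stop}$, and let acceptance lead to an endless rotation of the queue. We obtain three standard facts.

- **(Q1)** No decidable set separates the deterministic machines whose run is safe and ultimately periodic from those whose run is not safe.
- **(Q2)** Given a deterministic machine and $n\ge1$ in unary, it is EXPTIME-hard to decide whether its first $2^n$ configurations are safe.
- **(Q3)** Given a nondeterministic machine and $n\ge1$ in unary, it is NEXPTIME-hard to decide whether the first $2^n$ configurations of some run are safe.

We call an affine map *monotone* if its matrix has no negative entries. Inequalities, minima, and suprema of vectors are understood coordinatewise.

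**Lemma 2 (Monotone simulation).** *Given a queue machine, one can compute in polynomial time monotone rational affine maps $G_\gamma:\mathbb R^k\to\mathbb R^k$, for $\gamma\in L\times\Sigma$, with the following property. There is a polynomial-time encoding $\mathrm{code}$ of configurations by rational points of $[0,1]^k$, independent of $\delta$, such that for every configuration $\kappa$:*

1. *$\mathrm{code}(\kappa^+)=\min_\gamma G_\gamma(\mathrm{code}(\kappa))$;*
2. *$\kappa$ is safe iff $\mathrm{code}(\kappa)_1\ge\frac12$.*

The index $\gamma$ is a guess of the control state and the first symbol. A quadratic term, shared by all coordinates, makes every wrong guess lose in every coordinate at once.

*Proof.* Put $H=16m^2$ and $B=4H$. For a word $\omega=\omega_0\omega_1\cdots$, let $\mathrm{val}(\omega)=\sum_i\omega_iB^{-i}$. Then
$$\omega_0\le\mathrm{val}(\omega)\le\omega_0+\tfrac12\le2m.\tag{1}$$
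Consider a configuration $\kappa$ with queue $\omega$. Let $y=\mathrm{val}(\omega)$ and $\varepsilon=B^{-|\omega|}$. Let $c=(c_\ell)_{\ell\in L}$ be the indicator vector of the control state. Define
$$Z=-y^2,\qquad\varphi=(c,\ y,\ \varepsilon,\ y\varepsilon,\ \varepsilon^2).$$
Let $E(\kappa)$ be the vector of all numbers $Z+H\varphi_i$ and $Z-H\varphi_i$, with $Z+Hc_{\mathsf{stop}}$ listed first. By (1), its entries have absolute value at most $4m^2+2mH\le H^2$. Since $y^2<H$, its first entry is at most $0$ iff $\kappa$ is safe.

Let $\gamma=(\ell,s)$ and $\delta(\gamma)=(\ell',\nu)$. Put $o=\mathrm{val}(\nu)$ and $\rho=B^{1-|\nu|}\le1$, and let $c'$ be the indicator vector of $\ell'$. Whether or not $\gamma$ is the correct guess for $\kappa$, define
$$y'=B(y-s+o\varepsilon),\qquad\varepsilon'=\rho\varepsilon,$$
$$Z'=-(y')^2-B^2(1-c_\ell),\qquad\varphi'=(c',\ y',\ \varepsilon',\ y'\varepsilon',\ (\varepsilon')^2).$$
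Let $E_\gamma(\kappa)$ be the vector of the numbers $Z'\pm H\varphi'_i$. If the guess is correct, then $E_\gamma(\kappa)=E(\kappa^+)$.

*Wrong guesses lose.* Put $Y=|y'|$. We have $|\varphi'_i|\le1+Y$ for all $i$, and $HY\le(Y^2+H^2)/2$. So every entry of $E_\gamma(\kappa)$ is at most
$$-Y^2-B^2(1-c_\ell)+H(1+Y)\ \le\ H^2-\Bigl(\tfrac12Y^2+B^2(1-c_\ell)\Bigr).$$
If $\ell$ is wrong, then $c_\ell=0$. If $s$ is wrong, then $Y=B\,|\mathrm{val}(\omega\nu)-s|\ge B/2$ by (1). In both cases, the last bracket is at least $B^2/8=2H^2$. All entries of $E_\gamma(\kappa)$ are then at most $-H^2$. Hence
$$E(\kappa^+)=\max_\gamma E_\gamma(\kappa).\tag{2}$$

*Every guess acts monotonically.* Expanding the products gives
$$Z'=B^2Z+B^2\bigl(2s\,y+2so\,\varepsilon-2o\,y\varepsilon-o^2\varepsilon^2+c_\ell\bigr)-B^2(s^2+1),$$
$$y'\varepsilon'=B\rho\,(y\varepsilon-s\varepsilon+o\varepsilon^2),\qquad(\varepsilon')^2=\rho^2\varepsilon^2.$$
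Thus $Z'-B^2Z$ is an affine function of $\varphi$, and the absolute values of its linear coefficients add up to at most $15m^2B^2$. Each $\varphi'_i$ is also affine in $\varphi$, and the corresponding sum is at most $4mB$. So every entry of $E_\gamma(\kappa)$ has the form
$$B^2Z+\sum_i\alpha_i\varphi_i+\beta,\qquad\text{where}\quad\sum_i|\alpha_i|\le15m^2B^2+4mBH\le HB^2.$$
The numbers $\alpha_i$ and $\beta$ do not depend on $\kappa$. Rewrite this entry as
$$\sum_i\frac{|\alpha_i|}H\bigl(Z+\mathrm{sgn}(\alpha_i)H\varphi_i\bigr)+\Bigl(B^2-\sum_i\frac{|\alpha_i|}H\Bigr)Z+\beta.$$
As $Z$ is the average of two entries of $E(\kappa)$, this is a constant plus a non-negative combination of entries of $E(\kappa)$. Therefore $E_\gamma(\kappa)=F_\gamma(E(\kappa))$ for a monotone affine map $F_\gamma$.

Finally, let $T$ apply $x\mapsto\frac12-\frac{x}{2H^2}$ to every coordinate. Put $\mathrm{code}=T\circ E$ and $G_\gamma=T\circ F_\gamma\circ T^{-1}$. The maps $G_\gamma$ and $F_\gamma$ have the same matrix. Since $T$ reverses the order, (2) gives Item 1. The property of the first entry of $E(\kappa)$ gives Item 2. ∎

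For a deterministic machine with run $\kappa_0,\kappa_1,\dots$, let $P$ be the polytope of all $(p,q,r)\in[0,1]^{3k}$ such that
$$p_1\ge\tfrac12,\qquad q\le G_\gamma(p)\ \text{ for all }\gamma,\qquad r=\mathrm{code}(\kappa_0).\tag{3}$$
We write $p(w)$ for the vector of values of the atoms $\mathsf{Pr}(p_i)$ at $w$, and similarly for other variables.

**Lemma 3.** *Let $W_0,\dots,W_N$ be non-empty sets of states at which $\Theta_P$ holds. Suppose that $\sup_{W_0}p\le\mathrm{code}(\kappa_0)$ and that $\sup_{W_{\tau+1}}p\le\sup_{W_\tau}q$ for all $\tau<N$. Then $\kappa_0,\dots,\kappa_N$ are safe.*

*Proof.* Assume that $p\le\mathrm{code}(\kappa_\tau)$ on $W_\tau$. By (3) and monotonicity, we have $q\le\min_\gamma G_\gamma(\mathrm{code}(\kappa_\tau))=\mathrm{code}(\kappa_{\tau+1})$ on $W_\tau$. By induction, the assumption thus holds for all $\tau\le N$. As $W_\tau$ is non-empty and $p_1\ge\frac12$ on it, $\kappa_\tau$ is safe. ∎

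Core rules provide exactly such inequalities. Namely, if $\langle u\rangle\mathsf{Pr}(p_i)\to\langle v\rangle\mathsf{Pr}(q_i)$ holds throughout $\mathsf R_z(w)$, then
$$\sup_{\mathsf R_{zu}(w)}p_i\ \le\ \sup_{\mathsf R_{zv}(w)}q_i.\tag{4}$$

**Theorem 2.** *Global satisfiability of core theories is undecidable. This holds for theories with one agent, one action inside events, and two actions $a,b$ on the outer layer, nested to depth two. It remains true over every class of models that contains all finite models in which $\mathsf R_a$ and $\mathsf R_b$ are total functions.*

*Proof.* Given a deterministic machine, let $\Gamma$ consist of $\Theta_P$, $\langle a\rangle\mathsf{Pr}(t)$, $\langle b\rangle\mathsf{Pr}(t)$, and, for all $i\le k$,
$$\langle b\rangle\mathsf{Pr}(p_i)\to\langle b\rangle\mathsf{Pr}(r_i),$$
$$\langle ba\rangle\mathsf{Pr}(p_i)\to\langle b\rangle\mathsf{Pr}(q_i),\qquad\langle aa\rangle\mathsf{Pr}(p_i)\to\langle a\rangle\mathsf{Pr}(q_i).$$
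Suppose that $\Gamma$ holds at all states of a model, and pick a state $w$. The sets $W_\tau=\mathsf R_{ba^\tau}(w)$ are non-empty. By (4), they satisfy the hypotheses of Lemma 3. So the whole run is safe.

Conversely, suppose that the run is safe. Take its configurations as states. Let $a$ lead from $\kappa$ to $\kappa^+$, and let $b$ lead from every state to $\kappa_0$. Assign to $\kappa$ the point $(\mathrm{code}(\kappa),\mathrm{code}(\kappa^+),\mathrm{code}(\kappa_0))$, which belongs to $P$ by Lemma 2. The two sides of each displayed implication then have equal values. By Remark 1, $\Gamma$ is globally satisfiable. If the run is ultimately periodic, the model is finite. The result follows from (Q1). ∎

The proof relies on an action inside events that may be inexecutable. The next theorem shows that this cannot be avoided. A frame is *serial* if every action has an outcome at every state.

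**Theorem 3.** *Global satisfiability of finite sets of clauses, and hence of $\mathsf{UPR}$ and $\mathsf{EPR}^+$ theories, is decidable in each of the following cases:*

1. *all events are variables;*
2. *only models on serial frames are admitted.*

In both cases, one can replace all values strictly between $0$ and $1$ by $\frac12$. The proof is in Appendix A.

## 5 Complexity of Bounded Horizons

We begin with a general upper bound, proved in Appendix B.

**Proposition 1.** *The $h$-satisfiability of a set of clauses of total length $n$ is decidable in nondeterministic time $n^{O(h+1)}$.*

**Theorem 4.** *The $0$-satisfiability problem is NP-complete for $\mathsf{UPR}$ theories and for $\mathsf{EPR}^+$ theories. Hardness holds for core theories with one agent, one action, and no outer modalities.*

*Proof.* Membership follows from Proposition 1. For hardness, we reduce from 3-colourability. Given a graph with vertex set $V\neq\varnothing$, define $G$ on $V\times\{1,2,3\}$. Join $(v,i)$ to $(v,j)$ when $i\ne j$, and to $(v',i)$ when $v$ and $v'$ are adjacent. Add to $\Theta_G$ the clauses
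$$\mathsf{Pr}(D_{v,1})\oplus\mathsf{Pr}(D_{v,2})\oplus\mathsf{Pr}(D_{v,3})\qquad(v\in V).$$
A proper colouring is an independent set of $G$, and the point mass from Lemma 1 satisfies the theory.

Conversely, suppose that the theory holds at a state. For each $v$, the three events $D_{v,i}$ form a partition up to null sets. Events joined in $G$ have null intersections. Any state outside these finitely many null sets determines a proper colouring. ∎

From now on, $h$ is part of the input and is written in unary.

### 5.1 Universal Probabilistic Rules

**Theorem 5.** *The $h$-satisfiability problem for $\mathsf{UPR}$ theories is EXPTIME-complete. Hardness holds for core theories.*

*Proof.* Membership is proved in Appendix B. For hardness, take an instance of (Q2) and its polytope $P$ from (3). Let $\Gamma$ consist of $\Theta_P$, $\langle a\rangle\mathsf{Pr}(t)$, $\langle b\rangle\mathsf{Pr}(t)$, and, for $i\le k$ and $0\le j<n$,
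$$\langle a^n\rangle\mathsf{Pr}(p_i)\to\langle a^n\rangle\mathsf{Pr}(r_i),\tag{5}$$
$$\langle ba^j\rangle\mathsf{Pr}(p_i)\to\langle ab^j\rangle\mathsf{Pr}(q_i).\tag{6}$$
Reading $a$ as $0$ and $b$ as $1$, let $\mathrm{bin}(\tau)$ be the $n$-digit representation of $\tau<2^n$. For consecutive numbers, we have $\mathrm{bin}(\tau)=zab^j$ and $\mathrm{bin}(\tau+1)=zba^j$ for some $z$ and $j$.

Suppose that $\Gamma$ holds within $n$ steps of $w$. By (4), Lemma 3 applies to the sets $W_\tau=\mathsf R_{\mathrm{bin}(\tau)}(w)$. So the first $2^n$ configurations are safe.

Conversely, suppose that they are safe. Take $\{a,b\}^n$ as the set of states. Each action deletes the first letter and appends its own name. Assign to $\mathrm{bin}(\tau)$ the point $(\mathrm{code}(\kappa_\tau),\mathrm{code}(\kappa_{\tau+1}),\mathrm{code}(\kappa_0))$. From any state, $a^n$ leads to $\mathrm{bin}(0)$, while $ab^j$ and $ba^j$ lead to consecutive numbers. Thus (5) and (6) hold everywhere, and Remark 1 applies. ∎

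### 5.2 Existential Probabilistic Rules

Existential rules can also tie a probability to the executability of an outer action. This provides Boolean choices.

**Theorem 6.** *The $h$-satisfiability problem for $\mathsf{EPR}^+$ theories is NEXPTIME-complete.*

*Proof.* Membership follows from Proposition 1. For hardness, take an instance of (Q3). Lemma 2 gives maps $G^0_\gamma$ and $G^1_\gamma$ for $\delta^0$ and $\delta^1$, with a common encoding. Choose $C\geq0$ such that all their coordinates are at least $1-C$ on $[0,1]^k$. Let $P'$ be the polytope in the vectors $p,q,\bar q,r$ and the scalars $g,f,\bar f$ defined by
$$p_1\ge\tfrac12,\qquad r=\mathrm{code}(\kappa_0),\qquad\bar q_i=1-q_i,\qquad\bar f=1-f,$$
$$q_i\le G^0_\gamma(p)_i+Cg,\qquad q_i\le G^1_\gamma(p)_i+C(1-g)\qquad\text{for all }i,\gamma.$$
Let $c$ be a new action. The theory $\Gamma$ consists of $\Theta_{P'}$, $\mathsf{Pr}(t)$, $\langle a\rangle\mathsf{Pr}(t)$, $\langle b\rangle\mathsf{Pr}(t)$, the rules (5), and
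$$\langle ba^j\rangle\mathsf{Pr}(p_i)\odot\langle ab^j\rangle\mathsf{Pr}(\bar q_i)\to\overline0\qquad(i\le k,\ 0\le j<n),\tag{7}$$
$$\mathsf{Pr}(g)\odot\langle a\rangle\mathsf{Pr}(\bar f)\to\overline0,\qquad\langle a\rangle\mathsf{Pr}(f)\to\langle c\rangle\mathsf{Pr}(t),\qquad\langle c\rangle\mathsf{Pr}(t)\odot\neg\mathsf{Pr}(g)\to\overline0.\tag{8}$$

Suppose that $\Gamma$ holds within $n+1$ steps of $w$. At every state within $n$ steps, (8) gives the following inequalities between values:
$$\mathsf{Pr}(g)\le[a]\mathsf{Pr}(f)\le\langle a\rangle\mathsf{Pr}(f)\le\langle c\rangle\mathsf{Pr}(t)\le\mathsf{Pr}(g).$$
Since $\mathsf{Pr}(t)$ holds at all $c$-successors, the common value is $0$ or $1$.

Select one $a$-successor and one $b$-successor for each of these states. Let $w_\tau$ be the state reached from $w$ along $\mathrm{bin}(\tau)$ using the selected successors. Let $\kappa_0,\kappa_1,\dots$ be the run that makes choice $g(w_\tau)$ at step $\tau$. By (5), $p(w_0)\le\mathrm{code}(\kappa_0)$. By (7), applied after the common prefix of $\mathrm{bin}(\tau)$ and $\mathrm{bin}(\tau+1)$,
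$$p(w_{\tau+1})\le q(w_\tau)\le\min_\gamma G^{g(w_\tau)}_\gamma(p(w_\tau)).$$
Monotonicity yields $p(w_\tau)\le\mathrm{code}(\kappa_\tau)$ for all $\tau<2^n$. So these configurations are safe.

Conversely, take a run with choices $g_0,g_1,\dots$ whose first $2^n$ configurations are safe. Use the states $\{a,b\}^{n+1}$, with $a$ and $b$ acting as in Theorem 5. Consider a state whose first $n$ letters are $\mathrm{bin}(\sigma)$ and whose last $n$ letters are $\mathrm{bin}(\tau)$. Put
$$p=\mathrm{code}(\kappa_\tau),\qquad q=\mathrm{code}(\kappa_{\tau+1}),\qquad g=g_\tau,\qquad f=g_\sigma.$$
These values determine a point of $P'$. Give the state a $c$-loop if $g_\tau=1$, and no $c$-successor otherwise.

Rules (5) and (7) hold as in Theorem 5. Rules (8) hold because the value of $f$ at the $a$-successor equals the current value of $g$. By Remark 1, $\Gamma$ is $(n+1)$-satisfiable. ∎

## 6 Related Work

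Undecidability under global axioms is known for Łukasiewicz description logics (Cerami and Straccia 2013; Borgwardt et al. 2017). Those results exploit the arithmetic of the fuzzy connectives. By Theorem 3, that arithmetic alone does not make rules undecidable. In our reduction, addition comes from the measures.

K&S observe that a two-layered logic usually has the complexity of its harder layer. Global satisfiability of rules is an exception, since each layer is decidable by itself. This does not affect their conjecture about local satisfiability in the full language.

Probabilistic satisfiability is NP-complete when events contain Boolean connectives (Georgakopoulos et al. 1988). Flaminio et al. (2026) prove this for bounds on the probabilities of conjunctions of literals in a fuzzy setting. Theorem 4 uses neither Boolean events nor numerical bounds. The small-support argument in Proposition 1 is the usual one (Fagin et al. 1990). The role of $\frac12$ in Theorem 3 follows the treatment of simple clauses by Bofill et al. (2019) and K&S.

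Lemma 2 combines several earlier ideas. Numerical encodings of words are standard in simulations by piecewise affine maps (Siegelmann and Sontag 1995). Finding a nearest point by maximising affine functions is the paraboloid lifting of Edelsbrunner and Seidel (1986). Monniaux (2019) places computations on a parabola to prove undecidability for polyhedral invariants.

The closest construction is that of Balaji et al. (2019). They remove subtraction from max-plus programs by adding a common offset to all variables, and then compare two variables. Rules that only propagate upper bounds do not provide that comparison. Our offset is a bounded, explicitly known function of the configuration, so a comparison with a constant suffices.

Finally, Bordeaux et al. (2011) note that real-valued bound propagation over linear constraints reduces to linear programming. The upper bound in Theorem 5 must also determine which states exist. Its elimination step is in the spirit of Chandrasekaran's (1970) algorithm for linear complementarity problems.

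## 7 Conclusion and Future Work

We determined the complexity of universal and existential probabilistic rules at one state and over unary horizons, and we proved their global satisfiability undecidable. A decidable language of persistent rules must therefore restrict the syntax or the models further. Theorem 3 gives two ways of doing so.

We do not know whether global satisfiability of universal rules is decidable with one outer action. Another question concerns rules that have only epistemic modalities on the outer layer and are required to be common knowledge. The exact complexity for horizons written in binary also remains open.

## A Proofs of Section 4

Fix a non-empty theory $\Gamma$ of length $n$, and let $\Lambda$ be the set of events in its atoms.

**Definition 6 (Labels).** A *profile* is a vector in $\{0,1\}^\Lambda$ that lists the truth values of these events at some state of some event model. A *label* $\pi$ assigns a probability distribution on profiles to every agent of $\Gamma$. It gives each propositional literal $\psi$ over $\Lambda$ a value $\psi(\pi)$, which is affine in $\pi$.

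By finite additivity, every state of a probabilistic model has a label. Conversely, take a frame with a label at every state. Add disjoint event models that realise all profiles, and let the labels define measures on them. The added states may carry arbitrary measures. We obtain a probabilistic model with the prescribed values on the original frame, from which the added states are unreachable. This is the sample-independent construction of K&S. It shows that $h$-satisfiability can be tested on labelled frames.

*Proof of Theorem 3.* In this proof, profiles are taken from serial event models only. In Case 1, every vector in $\{0,1\}^\Lambda$ is such a profile. Hence, in both cases, the states of the admitted models have labels of this kind.

*Labelled frames suffice.* Suppose that $\Gamma$ holds everywhere in a labelled frame $O$, which is serial in Case 2. Let $\mathfrak E$ be a serial event model realising all profiles. Form the direct product $O\times\mathfrak E$, in which every relation moves both coordinates, and read the valuation from $\mathfrak E$.

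Events have the same truth values as in the second coordinate, because they are variables or because $O$ is serial. So we can choose measures that realise the label of the first coordinate. As $\mathfrak E$ is serial, literals then have the same values as in $O$. Thus $\Gamma$ is globally satisfiable.

*Profiles are closed under minimum and maximum.* Take the direct product of two pointed serial event models. For every word $u$, we have $\mathsf R_u(w,w')=\mathsf R_u(w)\times\mathsf R_u(w')$, and both factors are non-empty. Make a variable true at a pair iff it is true in both components. Then $\langle u\rangle p$, and likewise $[u]p$, is true at $(w,w')$ iff it is true at both $w$ and $w'$. Replacing "both" by "at least one" gives the maximum.

Let $\theta$ fix $0$ and $1$ and send $(0,1)$ to $\frac12$. Applying $\theta$ to a convex combination of profiles with positive weights gives the average of their minimum and their maximum. So for every label $\pi$ there is a label $\pi'$ such that $\psi(\pi')=\theta(\psi(\pi))$ for all propositional literals $\psi$.

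*Three values suffice.* Take an ultrapower of a labelled frame over a non-principal ultrafilter on $\mathbb N$. Label each state by the ultralimit of the labels of its components. By induction, the value of a literal is the ultralimit of its values at the components, and every supremum or infimum over a non-empty set of successors is attained. For the latter claim, choose in the $j$-th component a successor that is optimal up to $1/j$. Seriality and the global truth of $\Gamma$ are preserved.

Now replace every label $\pi$ by $\pi'$. Since $\theta$ is monotone and the extrema are attained, the value $x$ of each literal becomes $\theta(x)$. If $\sum x_i\ge1$, then one $x_i$ equals $1$ or two of them are positive. Hence $\sum\theta(x_i)\ge1$, and $\Gamma$ still holds everywhere.

*Decision procedure.* Represent each three-valued atom by two classical variables, meaning "at least $\frac12$" and "equal to $1$". The same two statements about any literal are classical modal formulas, and so is the truth of a clause. The three-valued assignments that come from labels form a computable finite set, which a propositional formula describes. We are left with global satisfiability in a classical multimodal logic with S5 modalities and with K or serial K modalities. This is decidable by filtration (Blackburn et al. 2001). ∎

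## B Proofs of Section 5

We use the fact that solving linear programs, finding Farkas certificates, and Gaussian elimination take polynomial time (Schrijver 1986).

### B.1 The Nondeterministic Bound

*Proof of Proposition 1.* Every profile has an event model with $O(n)$ states. Indeed, keep the distinguished state and one witnessing path for each true event $\langle u\rangle p$ and each false event $[u]p$, and take the induced submodel.

The algorithm guesses a tree with edges named by actions and agents. Call a node *active* if the branch leading to it consists of at most $h$ action edges and no agent edges. Start with a root. For each active node and each proper $\blacklozenge$-literal $\langle v\rangle\psi$ of $\Gamma$, either attach a fresh path spelling $v$ or attach nothing. Let $\mathsf E_A$ be generated by the $A$-edges. Every active node receives at most $n$ new nodes, all deeper than itself. So the tree has $n^{O(h+1)}$ nodes.

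For every node and agent, the algorithm also guesses at most $n+1$ profiles together with small event models for them. It then solves a linear program for labels supported on these profiles. At each active node, the program treats literals as follows.

- A propositional literal has the value given by the label.
- A proper $\langle v\rangle\psi$ has the value of $\psi$ at the end of its path, or $0$ if no path was attached.
- A proper $[v]\psi$ is a variable in $[0,1]$, bounded above by the value of $\psi$ at every $\mathsf R_v$-successor.

The program requires each clause to have sum at least $1$ at each active node. These quantities are lower bounds on the true values. Hence a solution witnesses $h$-satisfiability.

Conversely, take a model witnessing $h$-satisfiability, and let $\varepsilon>0$. Build the tree together with a relation-preserving map into the model. For each $\blacklozenge$-literal, choose a path that attains its value up to $\varepsilon$, if there is any path. Copy the labels from the model. By Carathéodory's theorem, $n+1$ profiles per distribution suffice to keep the values of all atoms.

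The resulting linear program is satisfied up to an error of $n\varepsilon$. There are finitely many possible guesses, so one of them works for arbitrarily small $\varepsilon$. By compactness, its program is feasible. ∎

### B.2 The Deterministic Bound for Universal Rules

We need to find out, without guessing, which sequences of actions can be executed. The following abstract problem captures this.

For each index $i\le N$, let $S_i$ be a finite system of rational inequalities
$$\alpha\,d_i\le\mathbf a\cdot d+\mathbf b\cdot\pi_i+\beta,\qquad\text{with }\alpha\ge0\text{ and }\mathbf a\ge0.$$
The vector $d\in\mathbb R_{\ge0}^N$ is shared by all systems, while the variables $\pi_i$ occur only in $S_i$. We say that $d$ *supports* $i$ if $S_i$ has a solution $\pi_i$ for this $d$. We call $d$ *admissible* if it supports every $i$ with $d_i>0$.

**Lemma 4.** *Given an index $i_0$, one can decide in polynomial time whether some admissible vector supports $i_0$.*

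*Proof.* Test by linear programming whether some $d\geq0$ supports all indices. If so, accept. Otherwise, we will find an index $i$ that no admissible vector supports. If $i=i_0$, reject. If not, every admissible vector has $d_i=0$, so we substitute this value, delete $S_i$, and repeat.

To find $i$, apply Farkas' lemma to the infeasible program. It gives a consequence of each $S_i$ of the form $y_id_i\le\mathbf a_i\cdot d+c_i$, where
$$y_i\ge0,\qquad\mathbf a_i\ge0,\qquad\sum_i\mathbf a_i\le y,\qquad\sum_ic_i<0.$$
Put $M_{ij}=(\mathbf a_i)_j/y_j$. If $y_j=0$, the numerator vanishes, and we put $M_{ij}=0$. The matrix $M$ is non-negative, and its column sums are at most $1$.

For any admissible $d$, put $x_i=\mathbf a_i\cdot d+c_i$ and $x_i^+=\max(x_i,0)$. If $d$ supports $i$, then $x_i\ge y_id_i\ge0$. Otherwise, $d_i=0$. In both cases, $y_id_i\le x_i^+$. Hence
$$x\le Mx^++c.\tag{9}$$

We now eliminate rows of (9), independently of $d$. Suppose that $c_j\ge0$ for some $j$. The right-hand side of row $j$ is then non-negative, so it also bounds $x_j^+$. If $M_{jj}=1$, then $x_j^+$ occurs in no other row, and we delete row $j$. If $M_{jj}<1$, we substitute the bound
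$$x_j^+\le\frac{\sum_{l\ne j}M_{jl}x_l^++c_j}{1-M_{jj}}$$
into the other rows and delete row $j$.

Since $\sum_{i\ne j}M_{ij}\le1-M_{jj}$, the new matrix is again non-negative with column sums at most $1$, and the sum of the constants does not increase. In particular, this sum stays negative, so some row always remains. The process is Gaussian elimination on $I-M$ and takes polynomial time.

Eventually, all remaining constants are negative. Let $J$ be the set of remaining indices with $x_i\ge0$. Adding their rows gives $\sum_Jx_i\le\sum_Jx_i+\sum_Jc_i$, so $J$ is empty. Thus no admissible vector supports any remaining index. ∎

*Proof of membership in Theorem 5.* Call a word *reduced* if no agent occurs in it twice in a row. Since each $\mathsf E_A$ is an equivalence relation, we may assume that all outer prefixes in $\Gamma$ are reduced. By contraposition, each rule has one of two forms:

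- **(I)** $\langle v\rangle\psi\to\bigoplus_i\langle v_i\rangle\psi_i$, where $v$ and all $v_i$ are non-empty;
- **(II)** a clause of $\blacklozenge$-literals, some of which may be propositional.

Let $U$ be the set of reduced words of length at most $h+n$ over the actions and agents of the outer layer. Call a word *active* if it consists of at most $h$ actions and no agents. Write $u\preceq u'$ if $u$ results from $u'$ by deleting zero or more occurrences of agents. Let $\Psi$ consist of the atoms of $\Gamma$ and their negations.

We apply Lemma 4 with the index set $U\times\Psi$. The coordinate $d_{u,\psi}$ stands for the supremum of $\psi$ over $\mathsf R_u(w)$. Call a label $\pi$ *$u$-fit* for $d$ if it meets two conditions.

- We have $\chi(\pi)\le d_{u',\chi}$ for all $\chi\in\Psi$ and all $u'\in U$ with $u\preceq u'$.
- If $u$ is active, each clause (II) has sum at least $1$ when its propositional literals are evaluated at $\pi$ and each proper $\langle v\rangle\chi$ is replaced by $d_{uv,\chi}$.

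The system $S_{u,\psi}$ has a private label $\pi_z$ for every prefix $z$ of $u$, including $u$ itself and the empty word. It requires that:

- each $\pi_z$ is $z$-fit;
- $d_{u,\psi}\le\psi(\pi_u)$;
- $d_{u,\psi}\le\sum_id_{zv_i,\psi_i}$ for every rule (I) with antecedent $\langle v\rangle\psi$ such that $u=zv$ with $z$ active.

These systems have the form required by Lemma 4. They can be built in exponential time, since profiles have small models. Let $i_0$ be any index whose word is empty. We claim that $\Gamma$ is $h$-satisfiable iff some admissible vector supports $i_0$.

Suppose that $\Gamma$ holds within $h$ steps of $w$. Let $d_{u,\psi}$ be the supremum of $\psi$ over $\mathsf R_u(w)$. The label of every state in $\mathsf R_u(w)$ is $u$-fit, because $u\preceq u'$ implies $\mathsf R_u\subseteq\mathsf R_{u'}$, and because $\langle v\rangle\chi$ has value at most $d_{uv,\chi}$ at that state. Limits of such labels are also $u$-fit.

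If $\mathsf R_u(w)$ is empty, then $d_{u,\psi}=0$. Otherwise, choose as $\pi_u$ a limit of labels that attains $d_{u,\psi}$. For each shorter prefix $z$, choose the label of any state in $\mathsf R_z(w)$. The inequalities for rules (I) follow by taking suprema over $\mathsf R_z(w)$. Thus $d$ is admissible and supports $i_0$.

Conversely, let $d$ be admissible and support $i_0$. Consider the forest of all sequences $\pi_0x_1\pi_1\cdots x_j\pi_j$ such that $x_1\cdots x_j\in U$ and each $\pi_i$ is $x_1\cdots x_i$-fit. Such a node has the *word* $x_1\cdots x_j$ and the label $\pi_j$, and an $x_j$-edge leads to it from its parent. The forest has a root because $i_0$ is supported. Let $\mathsf E_A$ be generated by the $A$-edges. Every $\mathsf E_A$-class consists of a node whose word does not end in $A$, together with its $A$-children.

Take a node with an active word $z$, a non-empty reduced $v$ with $zv\in U$, and $\psi\in\Psi$. We show that $\langle v\rangle\psi$ has value exactly $d_{zv,\psi}$ at this node. An action step appends that action to the word. An $A$-step appends $A$, removes a final $A$, or keeps the word. Hence every $\mathsf R_v$-successor has a word $u\preceq zv$, and fitness bounds the value from above by $d_{zv,\psi}$. If $d_{zv,\psi}>0$, this index is supported, and the labels in $S_{zv,\psi}$ give a path that attains the bound.

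Clauses (II) now hold at the node by fitness. A rule (I) holds because its antecedent has value $0$ or its index is supported. So $\Gamma$ holds within $h$ steps of any root. This proves the claim, and Lemma 4 gives an exponential-time algorithm. ∎
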